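# On the worst-case accuracy of block-wise and summary statistics-based ridge estimators under random genetic effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Polygenic predictors are usually fitted one linkage disequilibrium (LD) block at a time, or from marginal summary statistics. Zhao, Zheng and Zhu (2022) showed by random matrix asymptotics that such predictors can be much less accurate than whole-genome ridge regression. We determine how large this loss can be. We assume i.i.d. individuals, uncorrelated random effects of equal variance, and known heritability $h^2$. When the genotype vector has constant length, marginal statistics combined with the population LD matrix retain at least the fraction
$$\frac{n}{n+1}\cdot\frac{1+\sqrt{1-h^2}}{2}$$
of the population out-of-sample $R^2$ of optimally tuned ridge regression. Suitably tuned block-wise ridge regression does the same if the blocks are independent. The inequality holds for every sample size $n$, dimension and LD pattern, with no further assumption on the genotype distribution. Unequal lengths add an explicit error term, which vanishes in the usual random matrix regime. The constant $(1+\sqrt{1-h^2})/2$ is best possible. With Gaussian effects and errors, the bound limits the gain of every method that uses individual-level data. If the lengths are unrestricted, the best constant for independent blocks falls to $1-h^2$.

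## 1 Introduction

Genome-wide association studies (GWAS) supply the training data for genetic risk prediction. A joint regression on all variants is expensive and requires individual-level records. Popular methods therefore start from marginal association statistics and adjust for LD locally (Vilhjálmsson et al., 2015; Ge et al., 2019). This is natural, because the genome splits into many nearly independent blocks (Berisa and Pickrell, 2016).

Zhao, Zheng and Zhu (2022) found that this shortcut loses accuracy even when the blocks are exactly independent and their boundaries are known. Like Dicker (2011) and Dobriban and Wager (2018), they take the genotypes to be linear transformations of i.i.d. variables and let the dimension grow in proportion to the sample size. Su et al. (2024) obtained exact limits for other reference panel-based estimators, and Li, Cai and Li (2022) obtained minimax rates for sparse effects. The exact limits evaluate the loss for one LD spectrum at a time. They do not cover arbitrary haplotype distributions, and they do not identify the worst case.

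We address two questions.

- How much accuracy can block-wise or summary statistics-based prediction lose, over all LD patterns and genotype distributions?
- Which designs produce the largest loss?

We have two main findings, both for random effects of equal variance. First, when the genotype vectors have equal lengths, the accuracy of the summary statistics-based estimator with population LD is bounded below by an explicit function of the ridge accuracy. For independent blocks, the same holds for the block-wise estimator. Apart from a factor $n/(n+1)$, this function depends only on $h^2$. At $h^2=0.5$ and large $n$, it guarantees 85% of the ridge accuracy. Second, the bound is sharp in the large-sample limit. The largest relative loss is approached by variants in no LD at all, in many small blocks, when the number of variants is $p=nh^2$.

The closest distribution-free results that we know come from the theory of Gaussian process learning curves, reviewed by Sollich and Halees (2002). Ferrari-Trecate, Williams and Opper (1999) bounded the Bayes error from above using marginal statistics, and Opper and Vivarelli (1999) bounded it from below. For equal lengths, these two bounds give the fraction $1-h^2$, which degenerates for highly heritable traits. We replace it by the optimal fraction, which always exceeds one half. Ayme and Loureiro (2025) give other bounds on the optimal linear risk, in terms of degrees of freedom. Our proof builds on the leave-one-out argument that Mourtada (2022) used for least squares.

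Section 2 describes the model and estimators. Section 3 bounds the accuracy of whole-genome ridge regression. Section 4 derives the guarantees and shows that they are sharp. Section 5 treats rare variants and tuning, Section 6 gives numerical values, and Section 7 discusses limitations. All proofs are in the supplement after the references.

## 2 LD blocks and ridge-type estimators

### 2.1 Model setups

The training GWAS consists of $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. A testing individual has genotype $z\in\mathbb R^p$ and trait $y_z$. The polygenic model is
$$y=X\beta+\epsilon,\qquad y_z=z^T\beta+\epsilon_z .$$

**Condition 1.** The rows of $X$ and the vector $z$ are i.i.d. copies of a vector $x$ with mean zero, finite fourth moments, and covariance $\Sigma$, where $\operatorname{tr}\Sigma=p$.

**Condition 2.** The effects, errors and genotypes are mutually independent. The vector $\beta$ has mean zero and covariance $(h^2/p)I_p$, where $h^2\in(0,1)$. The errors are uncorrelated, with mean zero and variance $\sigma^2=1-h^2$.

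**Condition 3.** The vector $x$ consists of $K$ known, mutually independent blocks. We write $X=[X_1,\ldots,X_K]$ and $\Sigma=\operatorname{Diag}(\Sigma_1,\ldots,\Sigma_K)$.

Condition 1 allows singular LD matrices and arbitrary dependence among variants. Condition 2 allows sparse effects placed on a uniformly random causal set. Condition 3 is used only for block-wise estimators. We call $\eta_l=h^2\operatorname{tr}(\Sigma_l)/p$ the local heritability of block $l$, and we write $\sigma=\sqrt{1-h^2}$.

The variable $d=\|x\|^2/p$ is a diagonal entry of the genetic relationship matrix $XX^T/p$ and has mean one. We measure its dispersion by
$$\delta=E\{d\,(d-1)_+\}\le \operatorname{Var}(d)+\tfrac12\operatorname{Var}(d)^{1/2}.$$
Thus $\delta=0$ when all genotype vectors have the same length. Under Condition 1 of Zhao, Zheng and Zhu (2022), our Conditions 1 and 3 hold and $\operatorname{Var}(d)=O(1/p)$, so $\delta=O(p^{-1/2})$.

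Since $Ey_z^2=1$, the population out-of-sample $R^2$ of an estimator is
$$A^2(\hat\beta)=\frac{\{E(y_z\,z^T\hat\beta)\}^2}{E(z^T\hat\beta)^2}=\max_{c\in\mathbb R}\big\{1-E(y_z-c\,z^T\hat\beta)^2\big\}.\tag{1}$$
Expectations are over all randomness, and $0/0=0$. Estimators are square integrable and do not use the testing individual. Definition (1) is the criterion of Zhao, Zheng and Zhu (2022) with each of its three inner products replaced by its expectation.

### 2.2 Three ridge-type estimators

Put
$$\lambda_0=\frac{p}{nh^2},\qquad \lambda^*=(1-h^2)\lambda_0,\qquad \lambda_l=(1-\eta_l)\lambda_0 .$$

**i) Whole-genome ridge estimator.** This is $\hat\beta_R=(X^TX+n\lambda^*I_p)^{-1}X^Ty$.

**ii) Block-wise ridge estimator.** The $l$th block of $\hat\beta_B$ is $(X_l^TX_l+n\lambda_lI)^{-1}X_l^Ty$.

**iii) Summary statistics-based estimator with population LD.** This is $\hat\beta_P=(\Sigma+\lambda_0I_p)^{-1}X^Ty/n$. It is the LDpred-inf estimator of Vilhjálmsson et al. (2015) with an infinitely large, correctly matched reference panel.

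We denote their accuracies by $A_R^2$, $A_B^2$ and $A_P^2$. An estimator is *linear* if it equals $Hy$, where $H$ depends only on $X$ and on independent external data. It is *block-wise linear* if its $l$th block equals $H_ly$, where $H_l$ depends only on $X_l$ and on such data. The latter class contains the marginal, block-wise external panel, and block-wise principal component estimators, with any tuning that does not use $y$.

**Proposition 1.** Under Conditions 1 and 2, $\hat\beta_R$ maximizes $A^2$ among linear estimators. It maximizes $A^2$ among all estimators if the effects and errors are Gaussian. If Condition 3 also holds, then $\hat\beta_B$ maximizes $A^2$ among block-wise linear estimators, and $A_P^2\le A_B^2\le A_R^2$.

Proposition 1 is the classical optimality of best linear prediction. Theorem 2 in the March 2022 version of Zhao, Zheng and Zhu lists $\lambda^*$ as optimal for the block-wise estimator too. However, the other blocks add to the noise seen by block $l$, and this raises the optimal penalty to $\lambda_l$. Section 5 quantifies the difference.

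## 3 Whole-genome ridge estimator

In this section, we bound the accuracy available from individual-level data. The difficulty is that $A_R^2$ depends on the whole genotype distribution, whereas the bound must be expressed through $\Sigma$ and $\delta$.

Let $t_1,\ldots,t_p$ be the eigenvalues of $h^2\Sigma/p$, and define
$$\Psi_n=\sum_{j=1}^p\frac{nt_j^2}{1+nt_j},\qquad
\Phi(a)=\begin{cases}\dfrac{1+\sigma}{2}\,a,&0\le a\le 1-\sigma,\\[2mm] \dfrac{h^2a(1-a)}{h^2-a^2},&1-\sigma\le a\le h^2.\end{cases}$$
The function $\Phi$ is continuous and increases from $0$ to $h^2$. The identity
$$2h^2(1-a)-(1+\sigma)(h^2-a^2)=(1+\sigma)(a-1+\sigma)^2$$
shows that $\Phi(a)\ge(1+\sigma)a/2$ throughout.

**Theorem 1.** Under Conditions 1 and 2, for all $n$ and $p$,
$$\Phi(A_R^2)\le\Psi_{n+1}+2h^2\delta .$$

Because $\Phi$ is increasing, Theorem 1 is a lower bound on the prediction error $1-A_R^2$. By Proposition 1 it applies to every linear estimator, and to every estimator when the effects and errors are Gaussian.

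The proof assigns to each eigendirection of $\Sigma$ an effective precision per training individual. For a Gaussian design in the proportional regime, all these precisions are close to $1/(1-A_R^2)$. Other designs could do better by moving precision toward the directions where it is most useful. We show that any such spread forces the average precision down by enough to give the stated bound.

## 4 Block-wise and summary statistics-based estimators

The accuracy of $\hat\beta_P$ is at least $\Psi_n-h^4\delta/4$. Combining this with Theorem 1 gives our main guarantee.

**Theorem 2.** Under Conditions 1 and 2, for all $n$ and $p$,
$$A_P^2\ \ge\ \frac n{n+1}\,\Phi(A_R^2)-3h^2\delta\ \ge\ \frac n{n+1}\cdot\frac{1+\sqrt{1-h^2}}2\,A_R^2-3h^2\delta .$$
If Condition 3 also holds, the same inequalities hold for $A_B^2$, for any number and sizes of blocks.

Theorem 2 needs no limiting spectral distribution, eigenvalue bound, or relation between $n$ and $p$. Its first assertion needs no block structure either. The next theorem shows that $\Phi$ cannot be increased at any point for $\hat\beta_P$. For $\hat\beta_B$, neither its curved part nor the constant $(1+\sigma)/2$ can be increased.

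For $\omega>0$ and $K\ge1$, let $b_K(\omega)$ be the unique root in $(0,h^2)$ of
$$\omega\,b\,(1-b/K)=h^2(h^2-b).\tag{2}$$

**Theorem 3.** Assume Conditions 1 and 2, and fix $h^2$.

(a) Let the entries of $X$ be i.i.d. from a fixed law, split the variants into $K$ equal blocks, and let $n\to\infty$ with $p/n\to\omega\in(0,\infty)$. Then $A_R^2\to b_1(\omega)$ and $A_B^2\to b_K(\omega)$. As $\omega$ ranges over $(0,h^2]$, $b_1(\omega)$ ranges over $[1-\sigma,h^2)$, and
$$\lim_{K\to\infty}b_K(\omega)=\Phi\{b_1(\omega)\}.$$
At $\omega=h^2$,
$$\frac{A_B^2}{A_R^2}\longrightarrow\frac{1+\sqrt{1-h^2}}{1+\sqrt{1-h^2/K}}.\tag{3}$$
If the genotypes, effects and errors are Gaussian, $b_K(\omega)$ also bounds the limiting accuracy of every estimator whose $l$th block is a function of $(X_l,y)$.

(b) Consider all limits of $(A_R^2,A_P^2)$ along sequences of models with $n\to\infty$ and $\delta\to0$. The closure of this set is
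$$\{(a,b):\ 0\le a\le h^2,\ \ \Phi(a)\le b\le a\}.$$

The limits $b_1(\omega)$ and $\lim_K b_K(\omega)=h^4/(h^2+\omega)$ are familiar formulas for independent variants (Daetwyler, Villanueva and Woolliams, 2008; Dobriban and Wager, 2018). The new point is that this example is extremal among all genotype distributions with asymptotically equal lengths.

**Corollary 1.** Fix $h^2$, and consider sequences satisfying Conditions 1–3 with $n\to\infty$ and $\delta=o(A_R^2)$. Over these sequences,
$$\inf\,\liminf\frac{A_B^2}{A_R^2}=\frac{1+\sqrt{1-h^2}}2,\qquad
\sup\,\limsup\,(A_R^2-A_B^2)=\max_{1-\sigma\le a\le h^2}\frac{a^2(h^2-a)}{h^2-a^2}.$$

The examples in Theorem 3(a) satisfy the genotype assumptions of Zhao, Zheng and Zhu (2022). Both values are therefore also sharp within their genotype model, taken over all $K$.

## 5 Rare variants and the choice of penalty

Theorem 2 uses the near equality of genotype lengths and a suitable penalty. We now determine the cost of giving up each of them.

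**Theorem 4.** Under Conditions 1–3, $A_B^2\ge(1-h^2)A_R^2$, whatever the value of $\delta$. For every $h^2$, the constant $1-h^2$ is best possible, even as $n\to\infty$ with independent standardized variants.

In the extremal example, most of the heritability comes from variants so rare that few individuals carry any of them. The whole-genome estimator can downweight these individuals when it estimates the effects of common variants. A block-wise linear estimator cannot, because the rare alleles lie in other blocks.

Next, let $A_B^2(\lambda)$ be the accuracy of block-wise ridge regression with the same penalty $\lambda$ in every block.

**Proposition 2.** Under Conditions 1–3,
$$A_B^2(\lambda_0)\ge\Big(1-\max_l\eta_l^2\Big)A_B^2,\qquad A_B^2(\lambda^*)\ge\frac{4(1-h^2)}{(2-h^2)^2}\,A_B^2 .$$
The second constant is best possible, even when $\delta=0$ and $n\to\infty$.

When every block explains little heritability, the single penalty $\lambda_0$ therefore inherits Theorem 2 almost unchanged. The whole-genome penalty $\lambda^*$ can lose nearly all the accuracy as $h^2\to1$. Our example for this uses many small blocks, some in perfect LD.

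## 6 Numerical values

Table 1 evaluates the formulas above. The gap is largest when $n$ is a few times $p$, in agreement with the curves reported by Zhao, Zheng and Zhu (2022) for one autoregressive LD pattern.

**Table 1.** Worst-case comparisons. The first four rows are in the setting of Corollary 1, with $n/p$ referring to the examples of Theorem 3(a).

| | $h^2=0.2$ | $h^2=0.5$ | $h^2=0.8$ |
|---|---|---|---|
| Smallest ratio $A_B^2/A_R^2$ | 0.947 | 0.854 | 0.724 |
| Corresponding $n/p$ | 5 | 2 | 1.25 |
| Largest gap $A_R^2-A_B^2$ | 0.007 | 0.049 | 0.168 |
| Corresponding $n/p$ | 9.5 | 3.5 | 1.8 |
| Smallest $A_B^2/A_R^2$ with $\delta$ unrestricted | 0.8 | 0.5 | 0.2 |
| Smallest $A_B^2(\lambda^*)/A_B^2$ | 0.988 | 0.889 | 0.556 |

## 7 Discussion

Under random effects and nearly equal genotype lengths, the worst-case advantage of whole-genome ridge regression in large samples is governed by heritability alone. No LD pattern or haplotype structure makes it larger than it can be for independent variants.

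Several questions remain. The estimator $\hat\beta_P$ uses the population LD matrix, so we have not bounded the further loss from a small or mismatched reference panel. For non-Gaussian effects our benchmark is the best linear estimator, and methods that exploit sparsity may gain more. Finally, the constant in Corollary 1 is sharp over all $K$. For a fixed $K\ge2$, we have shown only that the worst ratio lies between $(1+\sigma)/2$ and the right side of (3), which differ by $O(1/K)$.

## Supplement: Proofs

Throughout, we multiply all genotypes by $h/\sqrt p$ and divide $\beta$ by the same number, keeping the notation. Then $\operatorname{Cov}(\beta)=I$, the eigenvalues of $\Sigma$ are the $t_j$, $\sum_jt_j=h^2$, and $\operatorname{tr}\Sigma_l=\eta_l$. A penalty $\lambda=\nu\lambda_0$ now adds $\nu I$ to the Gram matrix, and $\hat\beta_P=(I+n\Sigma)^{-1}X^Ty$.

Put $v=\sigma^2+\|x\|^2$. Since $\|x\|^2=h^2d$ and $v-1=h^2(d-1)$,
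$$E\{\|x\|^2(v-1)_+\}=h^4\delta.\tag{S1}$$
For i.i.d. genotypes $x^{(1)},x^{(2)},\ldots$, whose first $n$ terms are the rows of $X$, let
$$C_k=\Big(I+\sigma^{-2}\sum_{i\le k}x^{(i)}x^{(i)T}\Big)^{-1}.$$
Also let $S_l=X_l^TX_l$ and $\nu_l=1-\eta_l\in[\sigma^2,1]$.

### S.1 Proposition 1

For every estimator,
$$1-E(y_z-z^T\hat\beta)^2=h^2-E(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).\tag{S2}$$
Each class in the proposition is closed under scalar multiples. By (1), it suffices to maximize (S2) over the class.

Suppose $y=U\theta+e$, where $U$ is fixed and $\theta,e$ are centered and uncorrelated, with covariances $I$ and $\nu I$. Completing the square gives
$$E(Hy-\theta)(Hy-\theta)^T\succeq(I+U^TU/\nu)^{-1},\tag{S3}$$
with equality at $H=(U^TU+\nu I)^{-1}U^T$. Applying (S3) conditionally on $X$ and the external data proves the first assertion. With Gaussian effects and errors, $\hat\beta_R$ is the posterior mean, which proves the second.

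Under Condition 3, the quadratic form in (S2) is a sum over blocks. Given $X_l$, the vector $y-X_l\beta_l$ is centered and uncorrelated with $\beta_l$. Its covariance is $\sigma^2I+\sum_{k\ne l}EX_kX_k^T=\nu_lI$. Applying (S3) in each block proves the optimality of $\hat\beta_B$. The ordering follows because $\hat\beta_P$ is block-wise linear and $\hat\beta_B$ is linear. We have also shown that
$$A_R^2=\operatorname{tr}\{\Sigma(I-EC_n)\},\qquad A_B^2=\sum_lE\operatorname{tr}\{\Sigma_lS_l(S_l+\nu_lI)^{-1}\}.\tag{S4}$$
∎

### S.2 Theorems 1 and 2 (finite-sample bounds)

**Lemma S1.** Let $\rho\in[1/2,1)$ and $c=1-\rho$. For all $q\in[0,1)$ and $\xi\ge-1$,
$$(q-\rho)\xi\le\rho c\,\xi^2+\frac{(q-\rho)^2}{1-q}.$$

*Proof.* If $1-q\le4\rho c$, the claim follows from the arithmetic–geometric mean inequality. Otherwise $g=\rho-q$ satisfies $g>(4\rho-1)c\ge2\rho c$. The right side minus the left side is
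$$\rho c\,\xi^2+g\xi+\frac{g^2}{c+g},$$
which is increasing in $\xi\ge-1$. At $\xi=-1$ it equals $c\{\rho-g/(c+g)\}$. This is nonnegative because $g\le\rho$ and $c+\rho=1$. ∎

**Proof of Theorem 1.** Work in an eigenbasis of $\Sigma$. Coordinates with $t_j=0$ vanish almost surely, and we discard them. Write $N=n+1$, $C=C_n$ and $A=A_R^2$. Define
$$q_j=1-E(C_n)_{jj},\qquad q_j^+=1-E(C_N)_{jj},\qquad \pi_j=t_j(1-q_j),\qquad w_j=\frac{q_j^+}{N\pi_j}.$$
Since $0\prec C_N\preceq C_n\preceq I$, we have $0\le q_j\le q_j^+<1$. By (S4),
$$\sum_jt_jq_j=A,\qquad\sum_j\pi_j=h^2-A>0.$$
The $w_j$ are the effective precisions mentioned in Section 3. Fix the constants
$$a=\max(A,1-\sigma),\qquad u=1-a,\qquad \rho=a/h^2,\qquad c=1-\rho,\qquad s=\sigma^2/u .$$
We have $\sigma^2<u\le\sigma$, so $\sigma\le s<1$. Also $1/(1+\sigma)\le\rho<1$. Consequently
$$\rho\ge\tfrac12,\qquad c\le\sigma\rho\le s\rho,\qquad 1-s=h^2c/u.\tag{S5}$$

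**Step 1: The precisions are at least one, up to a small error.** Put $v_j=E(vx_j^2)/t_j$. With $k$ individuals, the marginal statistic $T=\sum_{i\le k}x^{(i)}_jy_i$ satisfies
$$E(\beta_jT)=kt_j,\qquad ET^2=kt_jv_j+k(k-1)t_j^2.\tag{S6}$$
By (S3), no multiple of $T$ estimates $\beta_j$ with mean squared error below $E(C_k)_{jj}$. Hence
$$1-E(C_k)_{jj}\ge\frac{kt_j}{v_j+(k-1)t_j}.$$
This is the argument of Ferrari-Trecate, Williams and Opper (1999). Taking $k=N$ and $k=n$ gives
$$q_j^+\ge\frac{Nt_j}{v_j+nt_j},\qquad 1-q_j\le\frac{v_j-t_j}{v_j+(n-1)t_j}\le\frac{v_j}{v_j+nt_j}.$$
Therefore $w_j\ge1/v_j$. Since $t_j(v_j-1)_+\le E\{x_j^2(v-1)_+\}$, equation (S1) yields
$$\sum_j\pi_j(1-w_j)_+\le\sum_jt_j(v_j-1)_+\le h^4\delta.\tag{S7}$$

**Step 2: A weighted leave-one-out inequality.** Let $x=x^{(N)}$, which is independent of $C$. Put $Q=x^TCx$ and $V=\sigma^2+Q$, so that $V\le v$. We have
$$I-C_N=\sigma^{-2}\sum_{i\le N}C_Nx^{(i)}x^{(i)T},\qquad \sigma^{-2}C_Nx=Cx/V,$$
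the second by the Sherman–Morrison formula. By exchangeability, $I-EC_N=N\,E(Cxx^T/V)$. Taking diagonal entries,
$$E\{x_j(Cx)_j/V\}=\pi_jw_j.\tag{S8}$$

Let $\Gamma=\operatorname{Diag}(\gamma_j)$ be any deterministic real diagonal matrix. The Cauchy–Schwarz inequality for the inner product defined by $C$, together with $su=\sigma^2$, gives
$$2s\Big(\frac1V-\frac1u\Big)x^T\Gamma Cx\le\frac{sh^2}{u}\,x^T\Gamma C\Gamma x+\frac{\sigma^2}{h^2}\Big(\frac1V-\frac1u\Big)^2Q .$$
In the last term, substitute $Q=h^2V+\sigma^2(V-1)$. Then use the identity
$$\frac QV+\sigma^2V\Big(\frac1V-\frac1u\Big)^2=(1-s)^2+\frac su\,Q,$$
in which the terms in $1/V$ cancel. This gives
$$\frac{Q+2s\,x^T\Gamma Cx}{V}\le(1-s)^2+\frac su\big(Q+2x^T\Gamma Cx+h^2x^T\Gamma C\Gamma x\big)+\mathcal R,\tag{S9}$$
where
$$\mathcal R=\frac{s^2}{h^2}(V-1)_+\Big(1-\frac uV\Big)^2.$$
When $V>1$, we have $(1-u/V)^2\le V-u\le v-\sigma^2=\|x\|^2$. Thus $E\mathcal R\le h^2\delta$ by (S1).

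Because $\Sigma$ is diagonal and $x$ is independent of $C$,
$$EQ=\sum_j\pi_j,\qquad E\,x^T\Gamma Cx=\sum_j\pi_j\gamma_j,\qquad E\,x^T\Gamma C\Gamma x=\sum_j\pi_j\gamma_j^2 .$$
Taking expectations in (S9) and using (S8), we obtain
$$\sum_j\pi_j\Big\{(1+2s\gamma_j)w_j-\frac su(1+2\gamma_j+h^2\gamma_j^2)\Big\}\le(1-s)^2+h^2\delta.\tag{S10}$$
The case $\Gamma=0$ is a ridge analogue of the leverage argument of Mourtada (2022). The freedom to choose $\Gamma$ is what controls the spread of the $w_j$.

**Step 3: The choice of weights.** Let $\bar w_j=\max(w_j,1)$, and define $\xi_j$ by $\bar w_j=(1+a\xi_j)/u$. Then
$$\xi_j\ge-1,\qquad \bar w_j-1=\frac au(1+\xi_j).$$
Take $\gamma_j=\rho\xi_j$. If $w_j<1$, then $\xi_j=-1$ and $1+2s\gamma_j\le1$. By (S7), replacing $w_j$ by $\bar w_j$ therefore raises the left side of (S10) by at most $h^4\delta$.

After this replacement, the expression in braces equals $\{1-s+a(\xi_j+s\rho\xi_j^2)\}/u$. Since $\sum_j\pi_j=h^2-A$ and $u(1-s)=h^2-a$, we conclude that
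$$\sum_j\pi_j(\xi_j+s\rho\xi_j^2)\le\frac{(1-s)(A-a)+u\varepsilon}{a},\qquad\text{where }\varepsilon=2h^2\delta.\tag{S11}$$

**Step 4: Comparison with $\Psi_N$.** Write $q(1+\xi)=\rho+\rho\xi+(q-\rho)+(q-\rho)\xi$. Lemma S1 and (S5) give
$$q_j(1+\xi_j)\le\rho+\rho(\xi_j+s\rho\xi_j^2)+c\,\frac{q_j-\rho}{1-q_j}.$$
Multiply by $\pi_j$ and sum. Using (S11), (S5) and $\sum_jt_j(q_j-\rho)=A-a$,
$$\begin{aligned}\sum_j\pi_jq_j(1+\xi_j)&\le\rho(h^2-A)+\frac cu(A-a)+c(A-a)+\frac{\rho u\varepsilon}a\\&=cA+(A-a)\Big(\frac cu-\rho\Big)+\frac{\rho u\varepsilon}a .\end{aligned}$$
The middle term in the last line is zero. Indeed, either $a=A$, or $a=1-\sigma$, in which case $u=\sigma$ and $c=\sigma\rho$. With $\Lambda=1+ac/u\ge1$, it follows that
$$D:=\sum_jt_jq_j\{q_j+\bar w_j(1-q_j)\}=A+\frac au\sum_j\pi_jq_j(1+\xi_j)\le\Lambda A+\varepsilon .$$

Finally, $\bar w_j\ge w_j$ and $q_j^+\ge q_j$ imply $Nt_j\ge q_j/\{\bar w_j(1-q_j)\}$. Using $1/r\ge2/\Lambda-r/\Lambda^2$ for $r>0$,
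$$\Psi_N\ge\sum_j\frac{t_jq_j}{q_j+\bar w_j(1-q_j)}\ge\frac{2A}\Lambda-\frac D{\Lambda^2}\ge\frac A\Lambda-\varepsilon .$$
Here $\Lambda=(h^2-a^2)/\{h^2(1-a)\}$, which equals $2/(1+\sigma)$ at $a=1-\sigma$. Thus $A/\Lambda=\Phi(A)$. ∎

**Proof of Theorem 2.** By (S6), $E(y_zz^T\hat\beta_P)=\Psi_n$ and
$$E(z^T\hat\beta_P)^2=\sum_jt_j\,\frac{nt_jv_j+n(n-1)t_j^2}{(1+nt_j)^2}\le\Psi_n+\frac14\sum_jt_j(v_j-1)_+.\tag{S12}$$
By (1) and (S7), $A_P^2\ge\Psi_n-h^4\delta/4$. Comparing terms shows that $\Psi_n\ge n\Psi_{n+1}/(n+1)$. Theorem 1 now gives the result for $A_P^2$, and Proposition 1 gives it for $A_B^2$. ∎

### S.3 Theorem 3 and Corollary 1 (extremal designs)

**Part (a).** We use the Marchenko–Pastur theorem (Bai and Silverstein, 2010, Chapter 3) in the following form. Let $M$ be the $p\times p$ uncentered sample covariance matrix of $n$ vectors whose entries are i.i.d. from a fixed law with mean zero and variance one. If $p/n\to\omega\in(0,\infty)$ and $\lambda_n\to\lambda>0$, then $p^{-1}\operatorname{tr}\{M(M+\lambda_nI)^{-1}\}$ converges in probability to a number $\varrho\in(0,1)$ satisfying
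$$(1-\varrho)(1-\omega\varrho)=\lambda\varrho .$$
The normalized trace lies in $[0,1]$, so its expectation converges too.

Take $\lambda=\omega\sigma^2/h^2$. By (S4), $A_R^2\to h^2\varrho$, and substitution shows that $h^2\varrho$ solves (2) with $K=1$. Each summand of $A_B^2$ in (S4) is the same quantity with $(\omega,h^2)$ replaced by $(\omega/K,h^2/K)$. Their sum therefore tends to a root of (2) in $(0,h^2)$. This root is unique, since (2) is quadratic and its two sides are ordered oppositely at the endpoints.

For $a=b_1(\omega)$, equation (2) reads
$$\frac\omega{h^2}=\frac{h^2-a}{a(1-a)}.$$
Every $a\in(0,h^2)$ arises in this way, and $\omega\le h^2$ is equivalent to $a\ge1-\sigma$. As $K\to\infty$,
$$b_K(\omega)\to\frac{h^4}{h^2+\omega}=\frac{h^2a(1-a)}{h^2-a^2}.$$
At $\omega=h^2$, solving (2) gives $b_K=h^2/(1+\sqrt{1-h^2/K})$, which proves (3).

For the Gaussian assertion, reveal the effects $\beta_{-l}$ outside block $l$ to the estimator of $\beta_l$. Given $\beta_{-l}$, the vector $y-X_l\beta_l$ is $N(0,\hat\nu I)$ and independent of $(X_l,\beta_l)$, where $\hat\nu=\sigma^2+\|\beta_{-l}\|^2$. The posterior mean is then a ridge estimator. Hence the contribution of block $l$ to (S2) is at most $E\operatorname{tr}\{\Sigma_lS_l(S_l+\hat\nu I)^{-1}\}$. Since $\hat\nu\to1-h^2/K$ in probability, this bound tends to $b_K(\omega)/K$. Summing over $l$ and using (1) proves the assertion.

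**Part (b).** Theorem 2 and Proposition 1 place every limit in the stated region.

For the converse, take $J$ populations with positive probabilities $\vartheta_1,\ldots,\vartheta_J$ and disjoint sets of $p_1,\ldots,p_J$ variants. An individual from population $k$ has independent symmetric entries $\pm h/\sqrt{p_k}$ on the $k$th set and zeros elsewhere. Then $\delta=0$. Let $p_k/(n\vartheta_k)\to\omega_k\in(0,\infty)$.

The matrix $C_n$ is block diagonal over these sets, and the training sample contains $n\vartheta_k\{1+o_p(1)\}$ individuals from population $k$. By (S4) and part (a),
$$A_R^2\to\sum_k\vartheta_k\,b_1(\omega_k).$$
Since every $v_j=1$, the equality in (S12) gives $(1-1/n)\Psi_n\le E(z^T\hat\beta_P)^2\le\Psi_n$. Hence
$$A_P^2=\Psi_n+o(1)\to\sum_k\vartheta_k\,\frac{h^4}{h^2+\omega_k}.$$

The closure of the set of limits therefore contains the closed convex hull of the curve $\omega\mapsto(b_1(\omega),h^4/(h^2+\omega))$. This curve has endpoints $(0,0)$ and $(h^2,h^2)$, and by part (a) it contains the curved part of the graph of $\Phi$. The hull thus contains the whole graph of $\Phi$, the diagonal, and every vertical segment between them. ∎

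**Proof of Corollary 1.** Theorem 2 gives the lower bound on the ratio, and bounds the limiting gap by $\max_a\{a-\Phi(a)\}$. The function $a-\Phi(a)$ increases on $[0,1-\sigma]$ and equals $a^2(h^2-a)/(h^2-a^2)$ on $[1-\sigma,h^2]$. The examples in Theorem 3(a) approach both bounds as $K\to\infty$. ∎

### S.4 Theorem 4 and Proposition 2 (rare variants and penalties)

**Proof of Theorem 4.** A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Thus the $l$th diagonal block of $C_n$ dominates $(I+S_l/\sigma^2)^{-1}$. By (S4) and $\sigma^2\le\nu_l\le1$,
$$A_R^2\le\sum_lE\operatorname{tr}\{\Sigma_lS_l(S_l+\sigma^2I)^{-1}\}\le\sigma^{-2}A_B^2 .$$

For sharpness, fix $m>0$ and $\vartheta\in(0,1)$. Let $p=\lfloor nh^2/m\rfloor$ and $t=h^2/p$, so that $nt\to m$. Take independent variants, each forming its own block. The first $\lfloor\vartheta p\rfloor$ are common, with symmetric values $\pm\sqrt t$. The others are rare: each is $\sqrt t$ times a standardized Binomial$(2,f)$ variable, with $f=n^{-3/2}$.

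For a common variant, $S_l=nt$. A given rare variant has no carrier in the training sample with probability at least $1-2nf\to1$, and then $S_l=2ntf/(1-f)\to0$. By (S4),
$$A_B^2\to\frac{\vartheta h^2m}{m+1}.$$

Let $\chi_i$ indicate that individual $i$ carries no rare allele. Since $pf\to0$, we have $\kappa:=P(\chi_i=1)\to1$. On this event, $v$ equals a constant $v_0$, and $v_0\to\sigma^2+\vartheta h^2$. For a common variant $j$, the statistic $T=\sum_i\chi_ix_j^{(i)}y_i$ satisfies
$$E(\beta_jT)=n\kappa t,\qquad ET^2=n\kappa tv_0+n(n-1)\kappa^2t^2 .$$
It is linear in $y$, so (S3) and (S4) give
$$\liminf A_R^2\ge\frac{\vartheta h^2m}{m+\sigma^2+\vartheta h^2}.$$
Therefore $\limsup A_B^2/A_R^2\le(m+\sigma^2+\vartheta h^2)/(m+1)$. Letting $m$ and $\vartheta$ tend to zero completes the proof. ∎

**Proof of Proposition 2.** Define a positive measure $\mu$ on pairs $(l,\tau)$, with $\tau\ge0$, by
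$$\int g\,d\mu=\sum_lE\operatorname{tr}\{\Sigma_lS_l(S_l+\nu_lI)^{-1}g(l,S_l)\}.$$
Its total mass is $A_B^2$. We have $E(X_l^Ty\beta_l^T\mid X_l)=S_l$ and $E(X_l^Tyy^TX_l\mid X_l)=S_l^2+\nu_lS_l$. It follows that
$$A_B^2(\nu\lambda_0)=\frac{(\int r\,d\mu)^2}{\int r^2\,d\mu},\qquad\text{where } r(l,\tau)=\frac{\tau+\nu_l}{\tau+\nu}.\tag{S13}$$
Suppose $0<r_-\le r\le r_+$. As in the proof of the Kantorovich inequality, integrate $r^2+r_-r_+\le(r_-+r_+)r$ and apply the arithmetic–geometric mean inequality to the left side. This gives
$$A_B^2(\nu\lambda_0)\ge\frac{4r_-r_+}{(r_-+r_+)^2}\,A_B^2 .$$
For $\nu=1$, take $r_+=1$ and $r_-=1-\eta$, where $\eta=\max_l\eta_l$. The factor is $1-\eta^2/(2-\eta)^2\ge1-\eta^2$. For $\nu=\sigma^2$, take $r_-=1$ and $r_+=\sigma^{-2}$. The factor is $4\sigma^2/(1+\sigma^2)^2$, as claimed.

For sharpness, let $n=k^3$ and $p=k^4$, with $k\to\infty$. Form $\lfloor kh^2/\sigma^2\rfloor$ blocks, each containing $k^2$ identical copies of one symmetric variable with values $\pm h/\sqrt p$. Let every remaining variant have the same law and form its own block, and let all blocks be independent. Then $\delta=0$, and $S_l=n\Sigma_l$ has the single nonzero eigenvalue $n\eta_l$.

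On the large blocks, $r\to1$ and the total $\mu$-mass is asymptotic to $h^4/(\sigma^2k)$. On the singleton blocks, $r\to\sigma^{-2}$ and the total mass is asymptotic to $h^4/k$. By (S13),
$$\frac{A_B^2(\lambda^*)}{A_B^2}\to\frac{(2\sigma^{-2})^2}{(\sigma^{-2}+\sigma^{-4})(\sigma^{-2}+1)}=\frac{4(1-h^2)}{(2-h^2)^2}.$$
∎
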